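\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\nH}{\mathsf{H}}
\newcommand{\nU}{\mathsf{U}}
\newcommand{\nT}{\mathsf{T}}
\newcommand{\nV}{\mathsf{V}}

\title{\bf A Computability Dichotomy for Markov Jump Linear Systems\\ with Cluster Observations and Positive Transition Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
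We study noise-free discrete-time Markov jump linear systems whose controller measures the state exactly but is told only a cluster containing the mode. We determine, among all observation models with rational data and strictly positive transition probabilities, those for which the best mean-square decay rate can be computed. If there are two modes, or if every cluster-to-cluster block of the transition matrix has rank one, then one set of coupled Riccati inequalities gives the exact optimum over all causal controllers, for every plant. For every other model there is a constant $\gamma>1$ such that no algorithm can distinguish plants that can be stabilized at rate $1/\gamma$ from plants that diverge at rate $\gamma$ under every controller. This holds with the model and the dimensions of the plant fixed. Strong lumpability is therefore neither necessary nor sufficient for computability, and $\gamma$ is unbounded over strongly lumpable chains with three modes and two clusters.
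\end{abstract}

\section{Introduction}

When the mode of a Markov jump linear system is measured, coupled Riccati equations decide whether the system can be stabilized in mean square \cite{CFM}. Often the controller learns only a cluster containing the mode \cite{doVal}, or the output of a detector \cite{CFT}. The standard designs for these settings rest on sufficient conditions.

One difficulty is that the sequence of clusters need not be a Markov chain. It is one under \emph{strong lumpability}, which means that the probability of entering each cluster depends on the present mode only through its cluster \cite{KS}. Persiani, Padmanabhan, Ornik and Terra \cite{PPOT} describe a non-lumpable chain by an uncertain transition matrix between clusters. They obtain a Riccati recursion with a sufficient condition for stability, and they propose to relax lumpability requirements further. Their work raises a basic question: which property of the chain and its clusters allows the control problem to be solved without conservatism? Strong lumpability is the natural candidate, but it turns out to be the wrong one.

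\textbf{Example:} Take three modes, the clusters $\{1,2\}$ and $\{3\}$, a rational $\varepsilon\in(0,\frac12)$, and the transition matrices
\begin{equation}\label{eq:example}
P'=\begin{bmatrix}\frac{1-\varepsilon}{2}&\frac{\varepsilon}{2}&\frac12\\[2pt] \frac{\varepsilon}{2}&\frac{1-\varepsilon}{2}&\frac12\\[2pt] \frac14&\frac14&\frac12\end{bmatrix},
\qquad
P''=\begin{bmatrix}\frac{1-\varepsilon}{2}&\frac{1-\varepsilon}{2}&\varepsilon\\[2pt] \frac{\varepsilon}{2}&\frac{\varepsilon}{2}&1-\varepsilon\\[2pt] \frac14&\frac14&\frac12\end{bmatrix}.
\end{equation}
The chain $P'$ is strongly lumpable, and its clusters are independent fair coin tosses. Nevertheless, no algorithm can compute the optimal decay rate of a given plant driven by $P'$. For small $\varepsilon$ the chain $P''$ is far from lumpable, yet a linear matrix inequality (LMI) gives the optimal rate of every plant that it drives.

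We answer the question for all rational models with strictly positive transition probabilities, assuming exact state measurement and no process noise. Clusters may overlap, and controllers may be nonlinear and have unbounded memory. Apart from two-mode chains, which are always tractable, the deciding property is that every cluster-to-cluster block of the transition matrix has rank one. When it holds, a Riccati test is exact. When it fails, the optimal rate cannot be computed even to within a certain constant factor.

The Riccati inequalities that we use are those of control with a one-step delayed mode \cite{SdK,MMB,ZD}, with the current cluster added to the information. The closest earlier result is by Xue and Guo \cite{XG}. They characterize stabilizability with hidden modes by Riccati-like equations, assuming that some common gain makes all pairwise differences of closed-loop matrices nonsingular. A recent continuous-time counterpart also assumes that the modes are distinguishable \cite{Guo}. In the noise-free discrete-time setting, our theorem identifies the positive chains for which no such assumption is needed. For all other positive chains, it shows that no effective criterion covers all plants.

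Known impossibility results for switched systems concern other quantities. Boundedness under arbitrary switching is undecidable \cite{BT,SLL}, although the joint spectral radius can be approximated to any accuracy. Matrix mortality makes Lyapunov exponents inapproximable \cite{TB}, and it makes stabilization undecidable when the controller chooses the switching \cite{JM}. Here the switching is exogenous, and the mean-square analysis of a fixed gain is an eigenvalue problem. Long-run values of partially observed decision processes are inapproximable \cite{MHC}, but a Doeblin condition restores approximability \cite{CLSZ}. In our problem the obstruction occurs with one fixed positive transition matrix.

Our reduction borrows Paterson's linear encoding of the Post correspondence problem \cite{Pat}. It also uses the idea, familiar from games \cite{DDGRT}, that one side proposes a computation and the other refutes it. The mechanism we add is a register that reveals a hidden mode exactly when a refutation has failed.

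Section~\ref{sec:problem} states the problem and Section~\ref{sec:aux} collects three lemmas. Section~\ref{sec:main} gives the dichotomy, and Section~\ref{sec:hard} constructs the plants used in its negative half. Section~\ref{sec:example} returns to the example. The proofs are in the appendices.

\textbf{Notation and Properties:} We write $\norm{x}_X^2=x^TXx$, and $\dagger$ denotes the pseudoinverse. Inequalities between tuples of symmetric matrices hold componentwise. The letter $C$ denotes constants that do not depend on time or on the initial condition. We use the following facts.

(F1) For $a,b\ge0$, the parallel sum \cite{AD} is $a:b=ab/(a+b)$, with $0:0=0$. The minimum of $a\sigma_1^2+b\sigma_2^2$ subject to $\sigma_1+\sigma_2=\xi$ is $(a:b)\xi^2$. It is attained at $\sigma_1=b\xi/(a+b)$ if $a+b>0$, and at $\sigma_1=\xi/2$ otherwise.

(F2) By (F1), $(a+a'):(b+b')\ge(a:b)+(a':b')$. The inequality is strict if all four numbers are positive and $ab'\ne a'b$, because the two unique minimizers then differ.

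(F3) The first-order theory of the real numbers has effective quantifier elimination \cite{Tarski}.

(F4) An \emph{instance} consists of six pairs $(v_j,w_j)$, $0\le j\le5$, of words over $\{1,2\}$. A \emph{solution} is a possibly empty sequence $j_1,\dots,j_J\in\{1,\dots,5\}$ with $v_0v_{j_1}\cdots v_{j_J}=w_0w_{j_1}\cdots w_{j_J}$. Solvability is undecidable. Indeed, the Post correspondence problem is undecidable for five pairs \cite{Neary}, and each of the five can be tried as pair $0$.

\section{Problem Statement}\label{sec:problem}

\subsection{System Dynamics and Clustering}
Let $\{\theta_k\}_{k\ge-1}$ be a Markov chain on $\Theta=\{1,\dots,s\}$ with transition matrix $P=[p_{ij}]$. A \emph{plant} is a family $(A_j,B_j)_{j\in\Theta}$, with dynamics
\begin{equation}\label{eq:plant}
x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\quad k\ge0.
\end{equation}
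The clusters $L_1,\dots,L_h$ are nonempty sets that cover $\Theta$. At time $k$ the controller receives a report $\hat\theta_k\in\{1,\dots,h\}$. Given the modes, the reports are independent, and $\hat\theta_k=d$ with probability $e_{\theta_kd}$. Here $e_{jd}>0$ exactly when $j\in L_d$.

Disjoint clusters give the setting of \cite{doVal}, overlapping clusters give the detectors of \cite{CFT}, and $h=1$ means that the mode is not observed. We call $(P,[e_{jd}])$ the \emph{model}. Throughout the paper, \emph{the model has rational entries and $p_{ij}>0$ for all $i,j$.}

\begin{definition}
The model has \emph{rank-one blocks} if the submatrix $[p_{ij}]_{i\in L_l,\,j\in L_d}$ has rank one for all $l$ and $d$.
\end{definition}

For disjoint clusters, strong lumpability asks that the rows of each block have the same sum. Rank one asks instead that they have the same direction. It depends on the emission probabilities $e_{jd}$ only through the clusters.

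\subsection{Control Objective}
A \emph{controller} chooses $u_k$ as an arbitrary function of $x_0,\dots,x_k$ and $\hat\theta_0,\dots,\hat\theta_k$. An \emph{informed controller} may also use $\theta_{-1},\dots,\theta_{k-1}$. Let $\E_i$ denote expectation given $\theta_{-1}=i$.

\begin{definition}
A plant is \emph{stabilizable} if some controller gives $\E_i\norm{x_k}^2\to0$ for all $x_0$ and $i$. A controller \emph{achieves the rate} $\rho>0$ if
\[
\E_i\norm{x_k}^2\le C\rho^{2k}\norm{x_0}^2\qquad\text{for all }k,\ x_0,\ i.
\]
The infimum of the rates achieved by controllers is denoted $\rho^\star$.
\end{definition}

We fix the model and ask whether $\rho^\star$ can be computed from a plant with rational entries.

\section{Auxiliary Lemmas}\label{sec:aux}

The three lemmas of this section are proved in Appendix~\ref{app:A}. For $X=(X_1,\dots,X_s)\succeq0$, define the Riccati map $\Ric=(\Ric_1,\dots,\Ric_s)$ by
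\begin{equation}\label{eq:ric}
\norm{x}^2_{\Ric_i(X)}=\sum_{d=1}^h\min_u\sum_{j\in\Theta}p_{ij}e_{jd}\norm{A_jx+B_ju}^2_{X_j}.
\end{equation}
The minimum with index $d$ is attained at $u=K_{id}(X)x$, where
\begin{equation}\label{eq:gain}
K_{id}(X)=-\Big(\sum_jp_{ij}e_{jd}B_j^TX_jB_j\Big)^{\dagger}\sum_jp_{ij}e_{jd}B_j^TX_jA_j .
\end{equation}
The \emph{Riccati rate} $\rho_R$ is the infimum of the numbers $\rho>0$ for which there is an $X$ with
\begin{equation}\label{eq:test}
X\succ0,\qquad \Ric(X)\prec\rho^2X .
\end{equation}
The first lemma follows from standard dynamic programming arguments.

\begin{lemma}\label{lem:ric}
\emph{(i)} Condition \eqref{eq:test} is feasible if and only if $\rho>\rho_R$, and for fixed $\rho$ its feasibility is equivalent to that of an LMI. For a rational plant, $\rho_R$ is an algebraic number that can be computed.

\emph{(ii)} If an informed controller achieves the rate $\rho$, then $\rho_R\le\rho$. In particular, $\rho_R\le\rho^\star$.

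\emph{(iii)} If the plant is stabilizable, then $\rho_R<1$.
\end{lemma}

Suppose now that $s\ge3$ and that the model does not have rank-one blocks. After relabeling the modes, there are clusters $l_0,d_0$ such that
\begin{equation}\label{eq:pair}
G:=\{1,2\}\subseteq L_{l_0},\qquad (p_{1j})_{j\in L_{d_0}}\text{ and }(p_{2j})_{j\in L_{d_0}}\text{ are not proportional}.
\end{equation}
The second lemma finds two continuations of length two whose relative likelihood depends on whether the preceding mode was $1$ or $2$. A \emph{header} is a pair $(D,j)$ of one of the forms $(G,j)$ with $j\in\Theta$, or $(\{i\},3)$ with $i\ge3$.

\begin{lemma}\label{lem:header}
If $s\ge3$ and \eqref{eq:pair} holds, there are headers $(D_1,j_1)$ and $(D_2,j_2)$ for which the matrix
\[
\eta_{g\nu}=\sum_{i\in D_\nu}p_{gi}\,e_{id_0}\,p_{ij_\nu},\qquad g,\nu\in\{1,2\},
\]
has positive entries and nonzero determinant.
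\end{lemma}

The third lemma provides short certificates that an integer is not zero.

\begin{lemma}\label{lem:cert}
Consider the maps $\mathrm{half}(y)=y/2$ and $\mathrm{flip}(y)=(1-y)/2$. Every nonzero integer in $(-2^J,2^J]$ is sent to $1$ by some composition of at most $J$ of these maps. No composition sends $0$ to $1$.
\end{lemma}

\section{The Dichotomy}\label{sec:main}

The results of this section are proved in Appendix~\ref{app:B}.

\begin{theorem}\label{thm:main}
Fix a rational model with $p_{ij}>0$ for all $i,j$.

\emph{(a)} Suppose that the model has rank-one blocks or that $s=2$. Then $\rho^\star=\rho_R$ for every plant of every dimension, and a plant is stabilizable if and only if \eqref{eq:test} is feasible with $\rho=1$. With rank-one blocks, every rate $\rho>\rho_R$ is achieved by a linear feedback whose gain depends only on $(\hat\theta_{k-1},\hat\theta_k)$.

\emph{(b)} Otherwise there is a rational $\gamma>1$, depending only on the model, with the following property. Given a rational plant with $n=475$ and $m=7$ that is promised to satisfy one of the conditions below, no algorithm can decide which one holds.
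\begin{itemize}
\item[\emph{(S)}] Some controller achieves the rate $1/\gamma$.
\item[\emph{(U)}] There are $x_0$ and $c_0>0$ such that every controller gives $\E_i\norm{x_k}^2\ge c_0\gamma^{2k}$ for all $i$ and all $k$ divisible by $8$.
\end{itemize}
\end{theorem}

Part (b) limits every design method, whether it is based on Riccati recursions, on LMIs or on anything else.

\begin{corollary}\label{cor:limits}
In case \emph{(b)} the following statements hold for rational plants.

\emph{(i)} If $1\le\gamma'<\gamma$, no algorithm always returns a number in $[\rho^\star/\gamma',\gamma'\rho^\star]$.

\emph{(ii)} Every terminating test that accepts only stabilizable plants rejects some plant with $\rho^\star\le1/\gamma$.

\emph{(iii)} Every algorithm that halts only on non-stabilizable plants fails to halt on some plant with $\rho^\star\ge\gamma$.
\end{corollary}

Statement (iii) excludes, for instance, any effective hierarchy of lower bounds that converges to $\rho^\star$. For a fixed model, the constant factor in (i) cannot be replaced by an arbitrary factor.

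\begin{proposition}\label{prop:upper}
Let $\Lambda=\max_{i,i',j}p_{ij}/p_{i'j}$. From a rational plant one can compute an algebraic number in $[\Lambda^{-1/2}\rho^\star,\Lambda^{1/2}\rho^\star]$.
\end{proposition}

\begin{remark}
Theorem~\ref{thm:main} classifies models, and it does not say that typical plants are difficult. The plants used in part (b) have $B_1=B_2$ and a singular difference $A_1-A_2$, so they lie outside the assumption of \cite{XG}. We have not tried to minimize their dimensions.
\end{remark}

\section{Construction and Stability of the Hard Plants}\label{sec:hard}

Assume $s\ge3$ and \eqref{eq:pair}, fix the headers of Lemma~\ref{lem:header}, and take an instance as in (F4). Write $[v]$ for the integer whose base-three digits are the word $v$, with value $0$ for the empty word. The map $v\mapsto[v]$ is injective, and $[vv']=3^{|v'|}[v]+[v']$.

\subsection{A Linear System on a Graph}
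The graph has the nodes $\nH$ (home), $\nU$ (use), $\nT$ (tiles) and $\nV$ (verify), and the thirteen edges of Table~\ref{tab:edges}. Each node $q$ has a register $Z_q=(\xi,\zeta)\in\mathbb R^5$, where $\zeta=(c,a,b,r)$. We call $\xi$ the \emph{load} and $r$ the \emph{record}.

At each of $\nH$, $\nU$ and $\nT$, the input divides the load into real \emph{shares} $\sigma_f$, one for each outgoing edge $f$. All shares but one are components of $u$ reserved for that node, and the last is $\xi$ minus their sum. Thus $\sum_f\sigma_f=\xi$, and $1+1+5=7$ input components are used. Each edge $f$ has a linear map $T_f(Z,u)$, where $Z$ is the register of its source. The positive constants $\mu,\lambda,\Gamma$ are chosen below.

\begin{table}[h]
\centering
\caption{The edges and their maps $T_f$.}\label{tab:edges}
\begin{tabular}{llll}
\toprule
Edge $f$ & Nodes & New load & New $\zeta=(c,a,b,r)$\\
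\midrule
gate & $\nH\to\nU$ & $\sigma_f$ & $\lambda\,(0,\ r,\ 0,\ r)$\\
use$_\nu$, $\nu=1,2$ & $\nU\to\nH$ & $\mu\sigma_f$ & $\lambda\,(0,\ 0,\ 0,\ r)$\\
start & $\nH\to\nT$ & $\Gamma\sigma_f$ & $(\sigma_f,\ [v_0]\sigma_f,\ [w_0]\sigma_f,\ \lambda r)$\\
tile$_j$, $1\le j\le5$ & $\nT\to\nT$ & $\Gamma\sigma_f$ & $\lambda\,(c,\ 3^{|v_j|}a+[v_j]c,\ 3^{|w_j|}b+[w_j]c,\ r)$\\
stop & $\nT\to\nV$ & $\Gamma\sigma_f$ & $\lambda\,(c,\ a-b,\ 0,\ r)$\\
half & $\nV\to\nV$ & $\lambda\xi$ & $\lambda\,(c,\ a/2,\ 0,\ r)$\\
flip & $\nV\to\nV$ & $\lambda\xi$ & $\lambda\,(c,\ (c-a)/2,\ 0,\ r)$\\
exit & $\nV\to\nH$ & $\lambda\xi$ & $\lambda\,(0,\ 0,\ 0,\ r+a-c)$\\
\bottomrule
\end{tabular}
\end{table}

The chain will select the edges, and the controller must choose the shares first. The cycle $\nH\to\nU\to\nH$ will contract the load if the controller knows a certain hidden mode, and expand it otherwise. The state will reveal that mode when $r\ne0$, but not when $r=0$.

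To make $r$ nonzero, the controller must send the load through $\nT$ along a sequence of tiles. If that sequence is not a solution, the chain can follow a certificate from Lemma~\ref{lem:cert} at $\nV$ and return the load with $r$ still zero. The gain $\Gamma$ makes up for the small probability of this event.

\subsection{Realization by the Given Chain}
Assign to each edge a \emph{pattern} $W_f=W_f(0)\times\dots\times W_f(7)\subseteq\Theta^8$ as follows.
\begin{itemize}
\item $(W_f(0),W_f(1))$ is $(D_\nu,\{j_\nu\})$ for $f=\mathrm{use}_\nu$, and $(\{3\},\{3\})$ for every other edge.
\item $(W_f(2),\dots,W_f(5))$ is one of the sixteen sequences of the sets $G$ and $\{3\}$. Different edges receive different sequences.
\item $W_f(6)=\{3\}$. Also $W_f(7)=\{3\}$, except that $W_{\rm gate}(7)=G$.
\end{itemize}
The patterns are pairwise disjoint. Let $S_{f,\theta}$ be the identity on $\mathbb R^5$, except that $S_{{\rm gate},2}$ changes the sign of the coordinate $a$.

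The state $x$ consists of the four registers and seven cells $Y_{f,1},\dots,Y_{f,7}\in\mathbb R^5$ for each edge, so $n=5(4+13\cdot7)=475$. In mode $\theta$ it is updated by
\begin{equation}\label{eq:hard}
\begin{aligned}
Y_{f,1}^+&=\mathbf 1\{\theta\in W_f(0)\}\;T_f(Z_{{\rm source}(f)},u),\\
Y_{f,\tau+1}^+&=\mathbf 1\{\theta\in W_f(\tau)\}\;Y_{f,\tau},\qquad1\le\tau\le6,\\
Z_q^+&=\sum_{f\text{ into }q}\mathbf 1\{\theta\in W_f(7)\}\;S_{f,\theta}Y_{f,7}.
\end{aligned}
\end{equation}
This is a plant of the form \eqref{eq:plant}. It has the following two properties.

(P1) If $k\ge0$ and $(\theta_k,\dots,\theta_{k+7})\in W_f$, then at time $k+8$ the register of the target of $f$ equals
\[
S_{f,\theta_{k+7}}\,T_f\big(Z_{{\rm source}(f)}(k),u_k\big),
\]
and the other registers are zero. If no pattern occurs, all registers are zero at time $k+8$.

(P2) If the record of $Z_\nH(k)$ is zero and $\theta_{k+6}=3$, then for every value of $u_{k+7}$ the modes $\theta_{k+7}=1$ and $\theta_{k+7}=2$ lead to the same state $x_{k+8}$.

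Property (P1) is immediate from \eqref{eq:hard}. For (P2), observe that \eqref{eq:hard} treats modes $1$ and $2$ differently in only two places. The first is the sign of the coordinate $a$ of $Y_{{\rm gate},7}$. At time $k+7$ this coordinate is a multiple of the record of $Z_\nH(k)$, so it is zero. The second is the test $\theta=j_\nu$ applied to $Y_{{\rm use}_\nu,1}$ when $j_\nu\in G$. In that case $D_\nu=G$ by the definition of a header, so $\theta_{k+6}=3$ makes this cell zero at time $k+7$.

\subsection{Choice of Constants}
Suppose that the preceding mode is $3$. Let $\pi^{ld}_{g\nu}$ be the probability of the following event: the next eight modes lie in $W_{\rm gate}$, with last mode $g$ and last report $l$, and the eight after them lie in $W_{{\rm use}_\nu}$, with first report $d$. Then
\begin{equation}\label{eq:pi}
\pi^{ld}_{g\nu}=\chi_0\,p_{3g}\,e_{gl}\Big(\sum_{i\in D_\nu}p_{gi}\,e_{id}\,p_{ij_\nu}\Big)\chi_\nu .
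\end{equation}
Here $\chi_0>0$ is the probability of positions $0,\dots,6$ of $W_{\rm gate}$ after mode $3$, and $\chi_\nu>0$ is the probability of positions $2,\dots,7$ of $W_{{\rm use}_\nu}$ after mode $j_\nu$. Define
\begin{equation}\label{eq:alpha}
\alpha_-=\sum_{l,d}\sum_{g=1}^2\big(\pi^{ld}_{g1}:\pi^{ld}_{g2}\big),\qquad
\alpha_+=\sum_{l,d}\big(\pi^{ld}_{11}+\pi^{ld}_{21}\big):\big(\pi^{ld}_{12}+\pi^{ld}_{22}\big).
\end{equation}
Up to the factor $\mu^2$, these are the best second-moment gains of the cycle $\nH\to\nU\to\nH$ with and without knowledge of $g$. The matrix $\pi^{l_0d_0}$ is obtained from $\eta$ by positive scalings of rows and columns. Hence Lemma~\ref{lem:header} and (F2) give $0<\alpha_-<\alpha_+$.

Choose positive rationals $\gamma$ and $\mu$, and put $\beta=\gamma^{16}$, so that
\begin{equation}\label{eq:gamma}
1<\gamma<(\alpha_+/\alpha_-)^{1/64},\qquad \mu^2\alpha_-<\beta^{-2},\qquad \mu^2\alpha_+>\beta^2 .
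\end{equation}
Every rational $\gamma$ in the stated range admits such a $\mu$. These constants depend only on the model.

The remaining constants are computed from the instance. Choose a positive rational $\lambda\le\gamma^{-8}$ so small that every map of $\zeta$ in Table~\ref{tab:edges}, other than that of start, has norm at most $\gamma^{-8}$. Put
\[
p=\Big(\min_{i,j}p_{ij}\Big)^8,\qquad \delta=\frac{p\lambda^2}{\beta}<1,\qquad \ell=1+2\max_j\max(|v_j|,|w_j|).
\]
Every pattern has conditional probability at least $p$. Finally, choose a positive integer $\Gamma$ so large that
\begin{equation}\label{eq:Gamma}
Q:=\frac{p\,\Gamma^2\delta^{\ell}}{\beta}\ge6\qquad\text{and}\qquad Q:\frac{\mu^2\alpha_+}{\beta^2}\ \ge1 .
\end{equation}
This is possible because $\mu^2\alpha_+/\beta^2>1$. The plant is now rational and computable from the instance.

\subsection{Stability}
The next two propositions are proved in Appendix~\ref{app:C}.

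\begin{proposition}\label{prop:S}
If the instance has a solution, the plant \eqref{eq:hard} satisfies \emph{(S)}.
\end{proposition}

\begin{proposition}\label{prop:U}
If the instance has no solution, the plant \eqref{eq:hard} satisfies \emph{(U)}.
\end{proposition}

\section{Example Revisited}\label{sec:example}

Every block of $P''$ in \eqref{eq:example} has rank one. The probability of moving from $\{1,2\}$ to $\{3\}$ is $\varepsilon$ or $1-\varepsilon$ depending on the hidden mode, so for small $\varepsilon$ an uncertain cluster matrix says almost nothing about it. Even so, Theorem~\ref{thm:main}(a) shows that four gains, indexed by the last two clusters, achieve every rate above $\rho^\star$.

For $P'$, take the headers $(G,1)$ and $(G,2)$. Only the reports $l=d=1$ of the cluster $G$ contribute to \eqref{eq:alpha}. With $\vartheta=2\varepsilon(1-\varepsilon)$, the matrix $\pi^{11}$ is a positive multiple of
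\[
\begin{bmatrix}1-\vartheta&\vartheta\\ \vartheta&1-\vartheta\end{bmatrix},
\qquad\text{so}\qquad
\frac{\alpha_+}{\alpha_-}=\frac{1}{4\vartheta(1-\vartheta)}=\frac{1}{1-(1-2\varepsilon)^4}.
\]
This ratio tends to infinity as $\varepsilon\to0$. Together with \eqref{eq:gamma}, this gives the following result.

\begin{corollary}
For every rational $\gamma>1$, the conclusion of Theorem~\ref{thm:main}\emph{(b)} holds with that $\gamma$ for some positive, strongly lumpable chain with three modes and two disjoint clusters. The clusters of this chain are independent fair coin tosses.
\end{corollary}

\section{Conclusion}

For rational models with positive transition probabilities, noise-free control with cluster observations has two regimes. With rank-one blocks or two modes, coupled Riccati inequalities are exact over all causal controllers. In every other case, the optimal rate cannot be approximated within some constant factor, whether or not the chain is lumpable. We leave open the classification of chains with zero transition probabilities, the effect of noise, and the best approximation factor for a given model.

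\appendix

\section{Proofs of the Auxiliary Lemmas}\label{app:A}

Let $\F_k$ be generated by the modes and reports before time $k$. For a fixed $x_0$ and an informed controller, $x_k$ is $\F_k$-measurable, and $u_k$ is determined by $\F_k$ and $\hat\theta_k$. Therefore \eqref{eq:ric} gives
\begin{equation}\label{eq:dp}
\E\big\{\norm{x_{k+1}}^2_{X_{\theta_k}}\,\big|\,\F_k\big\}\ge\norm{x_k}^2_{\Ric_{\theta_{k-1}}(X)},
\end{equation}
with equality when $u_k=K_{\theta_{k-1}\hat\theta_k}(X)x_k$. Also by \eqref{eq:ric}, the map $\Ric$ is monotone and positively homogeneous.

\subsection{Proof of Lemma \ref{lem:ric}}
(i) The feasible values of $\rho$ form an open half-line, because the inequality is strict. Condition \eqref{eq:test} holds exactly when there are gains $K_{id}$ with
\[
\sum_{d,j}p_{ij}e_{jd}(A_j+B_jK_{id})^TX_j(A_j+B_jK_{id})\prec\rho^2X_i\qquad\text{for all }i.
\]
Multiplying by $X_i^{-1}$ on both sides and taking Schur complements gives an LMI in the variables $X_i^{-1}$ and $K_{id}X_i^{-1}$. The last claim follows from (F3).

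(ii) Let $\rho'>\rho$, and define $X^{(0)}=0$ and $X^{(N+1)}=I+\rho'^{-2}\Ric(X^{(N)})$. This sequence is nondecreasing. Repeated use of \eqref{eq:dp} gives
\[
\norm{x_0}^2_{X_i^{(N)}}\le\sum_{k<N}\rho'^{-2k}\,\E_i\norm{x_k}^2\le C\norm{x_0}^2 ,
\]
so the sequence has a limit $X\succeq I$. For each $\epsilon\in(0,1)$ we eventually have $X^{(N)}\succeq(1-\epsilon)X$. Hence $X\succeq I+(1-\epsilon)\rho'^{-2}\Ric(X)$. Letting $\epsilon\to0$ gives $\Ric(X)\prec\rho'^2X$, and therefore $\rho_R\le\rho$.

(iii) By \eqref{eq:dp}, the $i$th component of the iterate $\Ric^N(I)$ has quadratic form at most $\E_i\norm{x_N}^2$ at $x_0$. Under a stabilizing controller this tends to zero for every $x_0$ and $i$. Thus $\Ric^N(I)\preceq\frac12I$ for some $N$. The informed gains that give equality in \eqref{eq:dp} then halve the second moment in $N$ steps. Repeating them periodically achieves a rate below one, and (ii) applies. \qed

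\subsection{Proof of Lemma \ref{lem:header}}
Each header $(D,j)$ defines a column with entries $\sum_{i\in D}p_{gi}e_{id_0}p_{ij}$, $g=1,2$. This column is either zero or positive. If the lemma fails, all these columns are multiples of one vector $(\varrho,1)^T$ with $\varrho>0$.

Put $\phi_i=(p_{1i}-\varrho p_{2i})e_{id_0}$. The headers $(\{i\},3)$ give $\phi_i=0$ for $i\ge3$. The headers $(G,j)$ give $\phi_1p_{1j}+\phi_2p_{2j}=0$ for all $j$. Rows $1$ and $2$ of $P$ are linearly independent by \eqref{eq:pair}, so $\phi_1=\phi_2=0$. Hence $p_{1i}=\varrho p_{2i}$ on $L_{d_0}$, which contradicts \eqref{eq:pair}. \qed

\subsection{Proof of Lemma \ref{lem:cert}}
For $J=0$ the only such integer is $1$. Let $J\ge1$, and let $y\notin\{0,1\}$ be an integer in $(-2^J,2^J]$. Apply half if $y$ is even and flip if $y$ is odd. The result is a nonzero integer in $(-2^{J-1},2^{J-1}]$, so induction proves the first claim. The second claim holds because both maps send $[0,\frac12]$ into itself. \qed

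\section{Proofs of the Results of Section \ref{sec:main}}\label{app:B}

\subsection{Proof of Theorem \ref{thm:main}(a)}
By Lemma~\ref{lem:ric}, it suffices to achieve each rate $\rho>\rho_R$. Fix a solution $X$ of \eqref{eq:test} and write $K_{id}=K_{id}(X)$. The informed feedback $u_k=K_{\theta_{k-1}\hat\theta_k}x_k$ achieves $\rho$, by the equality case of \eqref{eq:dp}.

\textbf{(1) Rank-one blocks.} As $i$ ranges over $L_l$, the vectors $(p_{ij}e_{jd})_j$ are positive multiples of one another. The scale cancels in \eqref{eq:gain}, so $K_{id}$ has a common value $\hat K_{ld}$ for $i\in L_l$. Since $\theta_{k-1}\in L_{\hat\theta_{k-1}}$, the controller $u_0=0$, $u_k=\hat K_{\hat\theta_{k-1}\hat\theta_k}x_k$ agrees with the informed feedback for $k\ge1$.

\textbf{(2) Two modes.} Put $\tilde A=A_1-A_2$, $M_0=B_1-B_2$, and $M_N=\tilde AA_1^{N-1}B_1$ for $N\ge1$. If $y_k:=\tilde Ax_k+M_0u_k$ is nonzero, then $\theta_k$ can be read from $(x_k,u_k,x_{k+1})$.

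\textbf{(2.1)} Suppose that some $M_N$ is nonzero, and take the least such $N$. As in \cite{XG}, we identify the mode by perturbing the feedback. We first show that
\begin{equation}\label{eq:probe}
y_{k+N}=\tilde A\,A_{\theta_{k+N-1}}\cdots A_{\theta_k}x_k+M_Nu_k .
\end{equation}
For $N=0$ this is the definition. For $N\ge1$, minimality gives $B_1=B_2$. It also shows that any product of $t\le N-1$ matrices from $\{A_1,A_2\}$, applied to $B_1$, equals $A_1^tB_1$. Expanding $\tilde Ax_{k+N}$ now gives \eqref{eq:probe}, since the inputs after $u_k$ have the zero coefficients $M_{N-1},\dots,M_1$.

Fix a unit vector $v$ with $M_Nv\ne0$, and a list of $2^N+1$ distinct numbers in $(0,\epsilon]$. Use
\[
u_k=\bar u_k+t_k\norm{x_k}v,\qquad
\bar u_k=\begin{cases}0,&k\le N,\\ K_{\theta_{k-1}\hat\theta_k}x_k,&k>N.\end{cases}
\]
If $x_k=0$, the input is zero and the state remains zero. If $x_k\ne0$, each of the $2^N$ possible mode sequences makes \eqref{eq:probe} vanish for at most one value of $t_k$. Let $t_k$ be the first number in the list that avoids these values.

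If $k>N$ and $x_k\ne0$, all earlier states are nonzero. Hence $y_{k-1}\ne0$ and $\theta_{k-1}$ is known, so the rule defines a controller. For $k>N$ it differs from the informed feedback by at most $\epsilon\norm{x_k}$. Because \eqref{eq:test} is strict, a small $\epsilon$ gives
\[
\E\big\{\norm{x_{k+1}}^2_{X_{\theta_k}}\,\big|\,\F_k\big\}\le\rho^2\norm{x_k}^2_{X_{\theta_{k-1}}},\qquad k>N .
\]
Thus the rate $\rho$ is achieved.

\textbf{(2.2)} Suppose that all $M_N$ vanish. Then $B_1=B_2$, and $A_1$ and $A_2$ agree on the reachable subspace of $(A_1,B_1)$. In coordinates adapted to this subspace,
\[
x'_{k+1}=A'x'_k+F_{\theta_k}x''_k+B'u_k,\qquad x''_{k+1}=A''_{\theta_k}x''_k,
\]
with $(A',B')$ reachable. The component $x''$ does not depend on the input. Comparison with the informed feedback therefore gives $\E_i\norm{x''_k}^2\le C\rho^{2k}\norm{x_0}^2$.

Take $u_k=K'x'_k$ with $A'+B'K'$ nilpotent. For $k\ge n$, the vector $x'_k$ is a linear combination of $x''_{k-n},\dots,x''_{k-1}$ with bounded coefficients. Thus the rate $\rho$ is achieved. \qed

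\subsection{Proof of Theorem \ref{thm:main}(b) and Corollary \ref{cor:limits}}
A model not covered by (a) has $s\ge3$ and satisfies \eqref{eq:pair} after relabeling. By Propositions~\ref{prop:S} and~\ref{prop:U}, an algorithm separating (S) from (U) would decide the problem in (F4). This proves (b).

A plant of type (S) is stabilizable and has $\rho^\star\le1/\gamma$. A plant of type (U) is not stabilizable and has $\rho^\star\ge\gamma$. An algorithm contradicting (i) or (ii) would therefore separate the two types. An algorithm contradicting (iii) could be run on the plant \eqref{eq:hard} in parallel with a search for a solution of the instance. Exactly one of the two would halt, which again contradicts (F4). \qed

\subsection{Proof of Proposition \ref{prop:upper}}
Replace every row of $P$ by its first row. The new model has rank-one blocks, so its optimal rate is a computable algebraic number by Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:ric}(i). The probability of each history of $k$ modes and reports changes by a factor between $\Lambda^{-k}$ and $\Lambda^k$. The same holds for $\E_i\norm{x_k}^2$ under any controller, and the claim follows. \qed

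\section{Proofs of the Results of Section \ref{sec:hard}}\label{app:C}

\subsection{Proof of Proposition \ref{prop:S}}
The proof has four steps. We separate the time axis into eight classes, define the controller, follow the load until the record is nonzero, and estimate the decay.

\textbf{(1) Residue classes.} Let $Z(k)$ collect the four registers. Our controller will satisfy $u_k=0$ for $k<8$ and $\norm{u_k}\le C\norm{Z(k)}$ for all $k$. By \eqref{eq:hard}, for $k\ge7$ we then have $\norm{x_k}\le C\max_{0\le\tau\le7}\norm{Z(k-\tau)}$. It thus suffices to bound the registers.

By (P1), the registers at the times $k_0+8t$ depend only on $Z(k_0)$, the modes, and the inputs at these times. We control each class $k_0\in\{0,\dots,7\}$ separately, and call time $k_0+8t$ \emph{step} $t$.

For $t\ge1$ at most one register is nonzero. Call its node \emph{active} and denote its content by $(\xi_t,\zeta_t)$, with $(\xi_t,\zeta_t)=0$ if all registers vanish. We have $\norm{(\xi_1,\zeta_1)}\le C\norm{x_0}$. Since $\beta=\gamma^{16}$, the goal is
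\begin{equation}\label{eq:goal}
\E_i\big\{\xi_t^2+\norm{\zeta_t}^2\big\}\le C\beta^{-t}\norm{x_0}^2 .
\end{equation}

\textbf{(2) The controller.} Fix a solution with $J$ tiles. At each step $t\ge1$, set the inputs of the inactive nodes to zero. If $\xi_t=0$, set all inputs to zero, so that the load remains zero. Otherwise use the following rules.
\begin{itemize}
\item At $\nH$, put the whole load on gate if $r\ne0$, and on start if $r=0$.
\item At $\nT$, if the present visit began with the preceding rule, put the whole load on the successive tiles of the solution and then on stop. Otherwise put it on stop at once.
\item At $\nU$, divide the load equally if $r=0$. If $r\ne0$, the last mode $g$ is known, because $a/r=1$ for $g=1$ and $a/r=-1$ for $g=2$. With $l$ the previous report and $d$ the current one, use the shares from (F1) that minimize $\pi^{ld}_{g1}\sigma_1^2+\pi^{ld}_{g2}\sigma_2^2$.
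\end{itemize}
All shares have modulus at most $|\xi_t|$.

\textbf{(3) Reaching a nonzero record.} Let $t_*\le\infty$ be the first step $t\ge1$ at which $\nH$ is active with $r\ne0$. We follow the edges for as long as the load is nonzero. Before its first visit to $\nH$, the load crosses at most one edge whose source is not $\nV$. If $r\ne0$ at that visit, step $t_*$ has been reached.

Otherwise the load crosses start, which makes $c\ne0$. It then crosses the $J$ tiles and stop, after which
\[
a/c=[v_0v_{j_1}\cdots v_{j_J}]-[w_0w_{j_1}\cdots w_{j_J}]=0,
\]
where $j_1,\dots,j_J$ is the solution. The record is still zero. By Lemma~\ref{lem:cert}, $a\ne c$ after any sequence of half and flip edges. An exit edge therefore leads to $\nH$ with $r=\lambda(a-c)\ne0$.

It follows that a nonzero load crosses at most $J+3$ edges with source other than $\nV$ before step $t_*$. Every edge with source $\nV$ multiplies the load by $\lambda\le\beta^{-1/2}$. Hence, on every sample path,
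\begin{equation}\label{eq:early}
\xi_t^2\le C\beta^{-t}\norm{x_0}^2\qquad\text{for all finite }t\text{ with }1\le t\le t_* .
\end{equation}

\textbf{(4) Decay.} After step $t_*$, a nonzero load alternates between gate and use edges. These edges multiply $r$ by $\lambda$, so $r$ stays nonzero. Whenever $\nH$ is active, the preceding mode is $3$. For $t=t_*,t_*+2,\dots$, it follows from (F1), \eqref{eq:alpha} and \eqref{eq:gamma} that
\[
|\xi_{t+1}|\le|\xi_t|,\qquad
\E\{\xi_{t+2}^2\mid\F_{k_0+8t}\}=\mu^2\alpha_-\,\xi_t^2\le\beta^{-2}\xi_t^2 .
\]
Conditioning on the value of the stopping time $t_*$ and using \eqref{eq:early} gives $\E_i\xi_t^2\le C\beta^{-t}\norm{x_0}^2$.

The choice of $\lambda$ gives $\norm{\zeta_{t+1}}\le\beta^{-1/2}\norm{\zeta_t}+C|\sigma_{\rm start}|$. The share $\sigma_{\rm start}$ is nonzero at no more than one step $t\ge1$, and \eqref{eq:early} applies at that step. Thus $\norm{\zeta_t}^2\le C\beta^{-t}\norm{x_0}^2$ on every sample path, and \eqref{eq:goal} follows. \qed

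\subsection{Proof of Proposition \ref{prop:U}}
Let $x_0$ have load $1$ at $\nH$ and all other coordinates zero. Fix any controller, and take $\theta_{-1}=3$ for the moment. \emph{Block} $t$ consists of the modes $\theta_{8t},\dots,\theta_{8t+7}$. We select a set of histories on which the record stays zero, assign weights to them, and bound their contribution by induction.

\textbf{(1) Selected walks.} The instance has no solution, so every sequence $j_1,\dots,j_J$ of tiles gives a nonzero integer
\[
\Delta=[v_0v_{j_1}\cdots v_{j_J}]-[w_0w_{j_1}\cdots w_{j_J}],\qquad|\Delta|<2^{(\ell-1)(J+1)} .
\]
Using Lemma~\ref{lem:cert}, fix a sequence of half and flip edges that sends $\Delta$ to $1$, and append exit. This \emph{certificate} has at most $\ell(J+1)$ edges.

A walk from $\nH$ in the graph is \emph{selected} if, after each stop edge, it follows the certificate of the tiles traversed since the last start edge. All edges out of $\nH$, $\nU$ and $\nT$ are allowed. Let $\mathcal A_t$ be the event that blocks $0,\dots,t-1$ lie in the patterns of a selected walk. On $\mathcal A_t$, let $\xi_t$ be the load at time $8t$ of the node where the walk ends. Outside $\mathcal A_t$, put $\xi_t=0$.

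By (P1) and Table~\ref{tab:edges}, along a selected walk we have $a=c\Delta$ after stop and $a=c$ before exit. This holds whatever the shares are, and also when $c=0$. The record is therefore zero all along the walk, and (P2) applies at each gate edge.

\textbf{(2) Weights.} To a selected walk that does not end at $\nU$, assign the weight
\[
\omega=\begin{cases}
1&\text{at }\nH,\\
\delta^{\ell(J+1)}&\text{at }\nT\text{, after }J\text{ tiles of the present visit},\\
\delta^{J}&\text{at }\nV\text{, with }J\text{ edges of the certificate remaining}.
\end{cases}
\]
Put $\kappa=p/(2\beta)$ and fix a horizon $N$. We claim that for $t\le N$, on the part of $\mathcal A_t$ where the walk does not end at $\nU$,
\begin{equation}\label{eq:claim}
\E\{\xi_N^2\mid\F_{8t}\}\ge\kappa\,\beta^{N-t}\,\omega\,\xi_t^2 .
\end{equation}

\textbf{(3) Backward induction.} For $t=N$ the claim holds because $\kappa\omega\le1$. Let $t<N$. In all the cases below, the preceding mode is $3$.

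\emph{At $\nV$.} The next edge of the certificate has probability at least $p$ and multiplies the load by $\lambda$. The left side of \eqref{eq:claim} is thus at least
\[
p\,\kappa\beta^{N-t-1}\delta^{J-1}\lambda^2\xi_t^2=\kappa\beta^{N-t}\delta^J\xi_t^2 .
\]

At $\nT$ and $\nH$, the shares are determined by $\F_{8t}$ and the report $d'=\hat\theta_{8t}$. All outgoing patterns begin with mode $3$. So the probability of the report $d'$ together with a pattern is $e_{3d'}$ times the probability of the pattern. Since $\sum_{d'}e_{3d'}=1$, it suffices to prove the bound for arbitrary fixed shares with sum $\xi_t$.

\emph{At $\nT$.} Each of the six outgoing edges leads to a weight of at least $\omega\delta^\ell$. Also $\sum_f\sigma_f^2\ge\xi_t^2/6$. By \eqref{eq:Gamma}, the total contribution is at least
\[
\kappa\beta^{N-t-1}\omega\,\delta^\ell p\,\Gamma^2\sum_f\sigma_f^2\ \ge\ \kappa\beta^{N-t}\omega\,\frac Q6\,\xi_t^2\ \ge\ \kappa\beta^{N-t}\omega\,\xi_t^2 .
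\]

\emph{At $\nH$ with $t=N-1$.} The contribution is at least $p(\sigma_{\rm gate}^2+\Gamma^2\sigma_{\rm start}^2)\ge p\xi_t^2/2=\kappa\beta\xi_t^2$.

\emph{At $\nH$ with $t\le N-2$.} The start edge contributes at least
\[
p\,\kappa\beta^{N-t-1}\delta^\ell\,\Gamma^2\sigma_{\rm start}^2=\kappa\beta^{N-t}Q\,\sigma_{\rm start}^2 .
\]
For the gate edge, condition further on the first seven modes and reports of block $t$, with these modes matching $W_{\rm gate}$. Write $g=\theta_{8t+7}\in G$, $l=\hat\theta_{8t+7}$ and $d=\hat\theta_{8t+8}$. By (P2), the states observed up to time $8t+8$ do not depend on $g$ once $l$ is given. The shares $\sigma_1,\sigma_2$ chosen at $\nU$ are therefore functions of $(l,d)$ alone, and $\sigma_1+\sigma_2=\sigma_{\rm gate}$.

The conditional probability of $g,l,d$ and the pattern of use$_\nu$ is $\pi^{ld}_{g\nu}/\chi_0$. On this event the walk returns to $\nH$ with load $\mu\sigma_\nu$. By the induction hypothesis at $t+2$, (F1) and \eqref{eq:alpha}, the conditional contribution is at least
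\[
\frac{\kappa\beta^{N-t-2}\mu^2}{\chi_0}\sum_{l,d}\sum_{\nu=1}^2\big(\pi^{ld}_{1\nu}+\pi^{ld}_{2\nu}\big)\sigma_\nu(l,d)^2
\ \ge\ \frac{\kappa\beta^{N-t-2}\mu^2\alpha_+}{\chi_0}\,\sigma_{\rm gate}^2 .
\]
The first seven positions of $W_{\rm gate}$ have probability $\chi_0$. Adding the contributions of start and gate, and using (F1) and \eqref{eq:Gamma}, we obtain at least
\[
\kappa\beta^{N-t}\Big(Q\,\sigma_{\rm start}^2+\frac{\mu^2\alpha_+}{\beta^2}\,\sigma_{\rm gate}^2\Big)\ge\kappa\beta^{N-t}\xi_t^2 .
\]
This completes the induction.

\textbf{(4) Conclusion.} Taking $t=0$ in \eqref{eq:claim} gives $\E_3\norm{x_{8N}}^2\ge\kappa\beta^N=\kappa\gamma^{16N}$. Since $p_{ij}\ge p\,p_{3j}$ for all $i,j$, we have $\E_i\norm{x_{8N}}^2\ge p\kappa\gamma^{16N}$ for every $i$. This is (U) with $c_0=p\kappa$. \qed

\end{document}
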